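# On the Limits of Conditional Independence and Factorization in Compositional Belief Function Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiroušek, Kratochvíl, and Shenoy define conditional independence as factorization into two basic probability assignments. They characterize it by composition when the conditional involved is non-negative, and ask what remains true without this assumption. We show that the characterization survives for conditioning sets with two states. In general, however, a star-shaped compositional model with signed conditionals can have, given its center, any independence structure closed under symmetry, decomposition, and weak union. Hence these three rules are complete for statements with nonempty conditioning sets, and contraction fails. We also construct a belief function that is globally Markov on a star with $n$ binary leaves and a ternary center, but whose every factorization has a factor involving at least $\lceil n/2\rceil$ leaves. This bound is optimal. Finally, a hidden variable may need exponentially many states, in the size of the center's state space, to restore a factorization even approximately.

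**Keywords:** belief functions, conditional independence, semigraphoid axioms, compositional models, graphical models, lower bounds

## 1. Introduction

In probability theory, three descriptions of a decomposable model are equivalent. The distribution is composed from its clique marginals, it satisfies the conditional independencies shown by the graph, and it factorizes over the cliques [6]. Jiroušek, Kratochvíl, and Shenoy [4] study this relationship in the Dempster-Shafer (D-S) theory. They prove that conditional independence is equivalent to a composition formula [4, Prop. 3], and that an undirected graphical model is composed from its marginals along any triangulation [4, Prop. 12]. Both results assume that certain conditionals have no negative masses. The authors ask which of their assertions survive without this assumption.

In this paper, we determine how far the three descriptions can then diverge. As in [4] (see also [11]), the factors in a conditional independence statement must be basic probability assignments (BPAs). Shenoy's original definition [10] admits factors with negative masses, and he proved that this relation satisfies the semigraphoid axioms: symmetry, decomposition, weak union, and contraction.

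The two definitions are known to differ. Kłopotek [5] attributes the observation to Studený [14]. Matuszewski and Kłopotek [7] give a three-variable example, with a ternary conditioning variable, that factorizes only if negative masses are allowed. This is the closest earlier result we know. It does not tell us which laws the relation of [4] obeys, or how large the factors of a model must be.

Our main result is that, for nonempty conditioning sets, this relation obeys no law beyond symmetry, decomposition, and weak union. Every family of such statements closed under these rules is the independence relation of some BPA. In contrast, probabilistic conditional independence has no finite axiomatization [13]. Similarly, every nonempty family of connected graphs closed under adding edges is exactly the family of graphs representing some BPA.

Several ideas are borrowed. Combining one counterexample for each excluded statement is a standard method [2]. The contradiction in Proposition 8 is patterned on Hardy's paradox [3]. The parity constructions adapt Popescu-Rohrlich boxes [8] and their use as random access codes [15]. The connection between such boxes and signed measures is developed in [1].

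Section 2 fixes the notation, and Section 3 describes the class of BPAs from which our examples come. Section 4 deals with conditional independence. The lower bounds are proved for graphical models in Section 5, and for models with a hidden variable in Section 6.

## 2. Basic Notions

All variables are finite-valued, and $\Omega_r$ is the state space of a set of variables $r$. A *mass function* for $r$ is a real function $\mu$ on the nonempty subsets of $\Omega_r$. It is a *BPA* if it is non-negative and sums to one. Its *focal elements* are the sets of nonzero mass, and its *commonality function* is $Q_\mu(\mathsf a)=\sum_{\mathsf b\supseteq \mathsf a}\mu(\mathsf b)$. By Möbius inversion, every real function on nonempty sets is the commonality function of exactly one mass function. Projections and marginals are denoted by $\downarrow$, and the vacuous BPA by $\iota$.

The join of $\mathsf a\subseteq\Omega_r$ and $\mathsf b\subseteq\Omega_s$ is $\mathsf a\bowtie\mathsf b=\{c\in\Omega_{r\cup s}: c^{\downarrow r}\in\mathsf a,\ c^{\downarrow s}\in\mathsf b\}$. For mass functions $\mu$ for $r$ and $\nu$ for $s$, and for $\mathsf c\ne\emptyset$, put
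$$(\mu\otimes\nu)(\mathsf c)=\sum_{\mathsf a\bowtie\mathsf b=\mathsf c}\mu(\mathsf a)\nu(\mathsf b).$$
Dempster's combination $\oplus$ is $\otimes$ followed by normalization. We use two standard identities [9, 12], which extend to signed masses by bilinearity:
$$Q_{\mu\otimes\nu}(\mathsf c)=Q_\mu(\mathsf c^{\downarrow r})\,Q_\nu(\mathsf c^{\downarrow s}),\tag{1}$$
$$(\mu\otimes\nu)^{\downarrow t}=\mu^{\downarrow r\cap t}\otimes\nu\qquad\text{for } s\subseteq t\subseteq r\cup s.\tag{2}$$

A *cover* of $u$ is a family $\Gamma$ of sets with union $u$. A BPA $m$ for $u$ *factorizes over* $\Gamma$ if $m=\oplus_{r\in\Gamma}m_r$, where each $m_r$ is a BPA for $r$. It then also factorizes over every cover $\Gamma'$ of $u$ such that each member of $\Gamma$ lies in a member of $\Gamma'$. An undirected graph *represents* $m$ if $m$ factorizes over its cliques.

**Definition 1** ([4]) *Let $r,s,t$ be disjoint, with $r,s$ nonempty. We write $r\perp\!\!\!\perp_m s\,|\,t$ if $m^{\downarrow r\cup s\cup t}$ factorizes over $\{r\cup t,\ s\cup t\}$.*

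A BPA is *globally Markov* on a graph if $r\perp\!\!\!\perp_m s\,|\,t$ whenever $t$ separates $r$ from $s$.

Most of our examples have variables $X_1,\dots,X_n,Y$, where $n\ge2$. We identify $X_j$ with $j\in N=\{1,\dots,n\}$. We write $rY$ for $r\cup\{Y\}$, and $\Gamma Y$ for $\{rY:r\in\Gamma\}$.

The next definition is the extension of d-composition suggested in [4, Section 7]. The conditional may have negative masses, but the result must be a BPA.

**Definition 2** *For BPAs $m_1$ for $r$ and $m_2$ for $s$, the composition $m_1\triangleright m_2$ is the BPA, if there is one, whose commonality function is proportional to*
$$Q_{m_1}(\mathsf c^{\downarrow r})\,Q_{m_2}(\mathsf c^{\downarrow s})\big/Q_{m_2^{\downarrow r\cap s}}(\mathsf c^{\downarrow r\cap s}),$$
*where $0/0=0$. A BPA $m$ for $NY$ is a* star model *if $m=m^{\downarrow\{X_1,Y\}}\triangleright\dots\triangleright m^{\downarrow\{X_n,Y\}}$, with the compositions performed from left to right.*

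**Proposition 3** *Let $m$ be a BPA of the form $\mu_1\otimes\dots\otimes\mu_n$, where $\mu_j$ is a possibly signed mass function for $\{X_j,Y\}$. Then $m$ is a star model.*

**Proof** Let $Q_u$ be the commonality function of $m^{\downarrow uY}$. By (1) and (2), with projections of arguments omitted,
$$Q_u=\prod_{j\in u}Q_{\mu_j}\prod_{j\notin u}Q_{\mu_j^{\downarrow Y}}.$$
Hence $Q_{\{1,\dots,j\}}Q_\emptyset=Q_{\{1,\dots,j-1\}}Q_{\{j\}}$. Since $m\ge0$, every $Q_u$ vanishes where $Q_\emptyset$ does. Thus $m^{\downarrow\{1,\dots,j\}Y}=m^{\downarrow\{1,\dots,j-1\}Y}\triangleright m^{\downarrow\{X_j,Y\}}$ for $j=2,\dots,n$. ■

## 3. Models Defined by Random Sets

Let $\Theta$ be a finite set. The *inclusion function* of a random subset $C\subseteq\Theta$, possibly empty, is $A\mapsto\Pr(A\subseteq C)$. It determines the distribution of $C$. Products of inclusion functions are inclusion functions, as they correspond to intersections of independent sets. So are convex combinations, which correspond to mixtures.

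**Definition 4** *A* kernel *for $u\subseteq N$ is a function $q(x,A)$ that is, for each $x\in\Omega_u$, the inclusion function of a random set $C(x)\subseteq\Theta$. Put $\Omega_Y=\{o\}\cup\Theta$, where $o$ is a new state. The BPA $m_q$ for $uY$ is given by*
$$m_q\big(\{x\}\times(\{o\}\cup A)\big)=\Pr(C(x)=A)/|\Omega_u|.$$
*The kernel* splits *over a cover $\Gamma$ of $u$ if $q(x,A)=\prod_{r\in\Gamma}q_r(x^{\downarrow r},A)$ for some kernels $q_r$. It is a* product kernel *if $q(x,A)=q_0(A)\prod_jq_j(x_j,A)$ for some real functions $q_0,q_j$.*

Marginalizing a variable $X_j$ out of $m_q$ amounts to averaging $q$ over $x_j$. We call the resulting kernels the marginals of $q$.

**Proposition 5** *BPA $m_q$ factorizes over $\Gamma Y$ if and only if $q$ splits over $\Gamma$. Moreover, if any BPA $m$ for $uY$ factorizes over $\Gamma Y$ and has $Q_m(\{(x,o)\})>0$ for all $x$, then the kernel*
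$$(x,A)\mapsto Q_m\big(\{x\}\times(\{o\}\cup A)\big)\big/Q_m(\{(x,o)\})\tag{3}$$
*splits over $\Gamma$.*

**Proof** Suppose $q=\prod_r q_r$. Focal elements of the BPAs $m_{q_r}$ have a nonempty join exactly when their $X$-configurations agree, and then their subsets of $\Theta$ are intersected. Hence $\oplus_r m_{q_r}=m_q$.

Now let $m=\oplus_r m_r$. By (1), ratio (3) is the product of the corresponding ratios for the BPAs $m_r$. The ratio for $m_r$ is the inclusion function of $\{\theta\in\Theta:(x^{\downarrow r},\theta)\in\mathsf a\}$, where $\mathsf a$ is drawn from $m_r$ conditionally on containing $(x^{\downarrow r},o)$. So (3) splits. For $m=m_q$, ratio (3) equals $q$. ■

Consider kernels $q^1,\dots,q^k$ for the same variables $N$. Make their state spaces for $Y$ disjoint, each with its own state $o$, and call them *blocks*. The *direct sum* of the kernels is the BPA $\frac1k\sum_i m_{q^i}$, with $\Omega_Y$ the union of the blocks.

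**Proposition 6** *Let $m$ be the direct sum of $q^1,\dots,q^k$.*

1. *For a cover $\Gamma$ of $u\subseteq N$, BPA $m^{\downarrow uY}$ factorizes over $\Gamma Y$ if and only if the marginal of each $q^i$ for $u$ splits over $\Gamma$.*
2. *If all $q^i$ are product kernels, then $m$ is a star model.*

**Proof** 1. Given a factorization, restrict all focal elements of all factors to the $i$-th block. This yields a factorization of $m_{q^i}^{\downarrow uY}$, and Proposition 5 applies.

Conversely, write $m_{q^i}^{\downarrow uY}=\otimes_r\mu^i_r$ with $\mu^i_r\ge0$ supported on the $i$-th block, absorbing the normalization constant into one factor. Sets from different blocks have an empty join. Therefore $\otimes_r\big(\sum_i\mu_r^i\big)=k\,m^{\downarrow uY}$.

2. Let $\mu_j$ have commonality $q^i_j(x_j,B\setminus\{o\})$ at $\{x_j\}\times B$ when $B$ lies in the $i$-th block, and zero at all other sets. Define $\mu_0$ for $Y$ from the functions $q_0^i$ in the same way. By (1), $m$ is proportional to $(\mu_0\otimes\mu_1)\otimes\mu_2\otimes\dots\otimes\mu_n$. Apply Proposition 3. ■

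The distinguished variable $Y$ can be removed by giving each $X_j$ a copy of it. Let $\tilde X_j$ have state space $\Omega_{X_j}\times\Omega_Y$. For nonempty $u\subseteq N$, consider the injection $e_u(x,y)=((x_j,y))_{j\in u}$. Let $\tilde m$ be the BPA for $\tilde X_1,\dots,\tilde X_n$ obtained by applying $e_N$ to the focal elements of $m$. A cover by nonempty sets is *connected* if it cannot be divided into two nonempty subfamilies with disjoint unions.

**Proposition 7** *For a connected cover $\Gamma$ of $u$, BPA $\tilde m^{\downarrow u}$ factorizes over $\Gamma$ if and only if $m^{\downarrow uY}$ factorizes over $\Gamma Y$. If at least two states of $Y$ occur in focal elements of $m$, then $\tilde m^{\downarrow u}$ factorizes over no disconnected cover.*

**Proof** The marginal $\tilde m^{\downarrow u}$ is the image of $m^{\downarrow uY}$ under $e_u$. Connectedness forces all copies of $y$ in a join to agree, so $\bowtie_r e_r(\mathsf a_r)=e_u(\bowtie_r\mathsf a_r)$. Thus the images of factors of $m^{\downarrow uY}$ are factors of $\tilde m^{\downarrow u}$.

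Conversely, $\bowtie_r e_r^{-1}(\mathsf b_r)=e_u^{-1}(\bowtie_r\mathsf b_r)$. Taking preimages of focal elements, discarding empty ones, and normalizing therefore gives factors of $m^{\downarrow uY}$.

A factorization over a disconnected cover makes the union of the focal elements a Cartesian product. It would then contain a state with two different copies of $y$, which is impossible. ■

## 4. Conditional Independence

A *triple* $(r,s|t)$ consists of disjoint subsets of $N$ with $r,s\neq\emptyset$. A family of triples is *closed* if it is closed under the following rules:

- (Symmetry): $(r,s|t)\Rightarrow(s,r|t)$.
- (Decomposition): $(r,s\cup w|t)\Rightarrow(r,s|t)$.
- (Weak union): $(r,s\cup w|t)\Rightarrow(r,s|t\cup w)$.

All three are valid for Definition 1. Decomposition follows from (2), and weak union follows by extending a factor vacuously. The fourth semigraphoid axiom, *contraction*, derives $(r,s\cup w|t)$ from $(r,s|t)$ and $(r,w|s\cup t)$.

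If [4, Prop. 3] held without its non-negativity assumption, every star model would satisfy $\{X_1,\dots,X_{j-1}\}\perp\!\!\!\perp X_j\,|\,Y$ for $j=2,\dots,n$. Our main result shows that being a star model places no restriction at all on the independencies given $Y$.

**Proposition 8** *For every closed family $\mathcal I$, there is a star model $m$ with binary variables $X_1,\dots,X_n$ such that, for all triples,*
$$r\perp\!\!\!\perp_m s\,|\,tY\iff(r,s|t)\in\mathcal I.$$

**Proof** Say that a kernel *satisfies* $(r,s|t)$ if its marginal for $r\cup s\cup t$ splits over $\{r\cup t,s\cup t\}$. For each triple $\sigma$, we construct a product kernel $q^\sigma$ that violates $\sigma$ and satisfies every triple from which $\sigma$ cannot be derived by the three rules. By Proposition 6, the direct sum of the kernels $q^\sigma$ with $\sigma\notin\mathcal I$ is then the required model. If $\mathcal I$ contains all triples, use the kernel with $\Theta=\emptyset$.

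*Construction.* Let $\sigma=(r,s|t)$ and $\Theta=\{\alpha,\beta,\alpha',\beta'\}$. For $p\in[0,1]^\Theta$, the function $p^A=\prod_{\theta\in A}p_\theta$ is the inclusion function of a set whose elements are chosen independently. Put $\chi(A)=0$ if $\{\alpha,\beta\}\subseteq A$, and $\chi(A)=1$ otherwise. Then
$$p_\alpha+p_\beta\le1\ \Longrightarrow\ \chi(A)\,p^A\text{ is an inclusion function.}\tag{4}$$
Indeed, choose $\alpha$, $\beta$, or neither with probabilities $p_\alpha$, $p_\beta$, and $1-p_\alpha-p_\beta$, and choose the other elements independently. Using Table 1, define
$$q^\sigma(x,A)=\chi(A)\prod_{j\in N}p_j(x_j)^A.$$

Table 1: The vectors $p_j(x_j)$, with coordinates $\alpha,\beta,\alpha',\beta'$

| | $x_j=1$ | $x_j=2$ |
|---|---|---|
| $j\in r$ | $(1,0,1,1)$ | $(\frac12,1,1,1)$ |
| $j\in s$ | $(1,\frac12,1,1)$ | $(0,1,1,1)$ |
| $j\in t$ | $(1,1,1,1)$ | $(0,0,1,1)$ |
| $j\notin r\cup s\cup t$ | $(1,\frac12,1,0)$ | $(\frac12,1,0,1)$ |

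Multiply a vector of the first row by a vector of the second, coordinatewise. The first two coordinates of the product are
$$(1,0),\quad(0,0),\quad(\tfrac12,\tfrac12),\quad\text{or}\quad(0,1).\tag{5}$$
Thus $q^\sigma$ is a kernel by (4).

*The kernel violates $\sigma$.* Suppose its marginal splits, and give all variables of $t$ the value 1. Let $R_i$ be the random set of the first factor when all variables of $r$ equal $i$. Let $S_k$ be that of the second factor when all variables of $s$ equal $k$. At these configurations the marginal kernel is
$$q_{ik}(A)=\Pr(A\subseteq R_i)\Pr(A\subseteq S_k).$$

Table 1 gives $q_{11}(\{\alpha,\alpha'\})=q_{11}(\{\alpha'\})>0$. So $S_1$ contains $\alpha$ whenever it contains $\alpha'$. It also gives $q_{21}(\{\beta,\alpha'\})>0$. Hence $S_1\supseteq\{\alpha,\beta\}$ with positive probability.

Likewise, $q_{22}(\{\beta,\beta'\})=q_{22}(\{\beta'\})>0$ and $q_{21}(\{\alpha,\beta'\})>0$. Hence $R_2\supseteq\{\alpha,\beta\}$ with positive probability. It follows that $q_{21}(\{\alpha,\beta\})>0$, contradicting $\chi(\{\alpha,\beta\})=0$.

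*The kernel satisfies the required triples.* Consider $\tau=(r',s'|t')$ and put $u=r'\cup s'\cup t'$. The marginal for $u$ is $\chi\prod_j\varphi_j$, where $\varphi_j$ is $p_j(x_j)^A$ for $j\in u$, and its average over $x_j$ otherwise. Each $\varphi_j$ is a kernel. It may be placed in the left factor, the one for $r'\cup t'$, if $j\notin s'$. It may be placed in the right factor if $j\notin r'$. So it suffices to absorb $\chi$ into one of the two factors. This is possible in each of the following cases.

(i) *Some $j\in t$ lies outside $u$.* Then $\chi\varphi_j=\chi\cdot(\frac12,\frac12,1,1)^A$ is an inclusion function by (4), and it can be placed in either factor.

(ii) *One of the sets $N\setminus s'$ and $N\setminus r'$ contains both some $i\in r$ and some $j\in s$.* By (4), (5), and averaging, $\chi\varphi_i\varphi_j$ is a kernel. Place it in the corresponding factor.

Suppose (ii) does not apply. The sets $N\setminus s'$ and $N\setminus r'$ cover $N$, so one of them misses $s$ and the other misses $r$. After interchanging $r'$ and $s'$ if necessary, we have $r\subseteq r'$ and $s\subseteq s'$.

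(iii) *In addition, some $k\in t'$ lies outside $t$.* Then $k$ belongs to the last row of Table 1. Fix $i\in r$ and $j\in s$. If $x_k=1$, then $\chi\varphi_k\varphi_i$ is an inclusion function by (4), and we place $\chi\varphi_k$ on the left. If $x_k=2$, the same holds for $\chi\varphi_k\varphi_j$, and we place $\chi\varphi_k$ on the right. This is allowed because both factors may depend on $x_k$.

If none of the cases applies, then $r\subseteq r'$, $s\subseteq s'$, and $t'\subseteq t\subseteq u$. Now $\sigma$ can be derived from $\tau$: move $t\cap r'$ and $t\cap s'$ into the condition by weak union, and delete the surplus variables by decomposition. ■

The following consequence concerns Definition 1 alone and does not involve composition.

**Corollary 9** *A family of triples with nonempty conditioning sets is the conditional independence relation of a BPA for $n$ variables if and only if it is closed. Consequently, a statement follows from a set of such statements if and only if it can be derived from a single one of them by the three rules.*

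**Proof** Necessity was noted above. Given a closed family, take $m$ from the proof of Proposition 8 and pass to $\tilde m$. The cover $\{r\cup t,s\cup t\}$ is connected exactly when $t\ne\emptyset$. The family omits $(\{1\},\{2\}|\emptyset)$, so the direct sum contains a kernel $q^\sigma$, and at least two states of $Y$ occur. Proposition 7 gives the first assertion. For the second, apply the first to the closure of the premises, and note that each rule has only one premise. ■

**Example 1 (Contraction fails)** *Take $n=3$ and $\sigma=(\{1\},\{2,3\}|\emptyset)$. The states $\alpha',\beta'$ are then always present and can be omitted, so $Y$ is ternary. The set $C(x)$ is $\{\alpha\}$ or $\{\beta\}$ with the probabilities in Table 2, and is empty otherwise. The resulting BPA satisfies $X_1\perp\!\!\!\perp X_2\,|\,Y$ and $X_1\perp\!\!\!\perp X_3\,|\,\{X_2,Y\}$, but not $X_1\perp\!\!\!\perp\{X_2,X_3\}\,|\,Y$.*

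Table 2: Probabilities of $\{\alpha\}$ and $\{\beta\}$ in Example 1

| | $x_2=x_3=1$ | $x_2\ne x_3$ | $x_2=x_3=2$ |
|---|---|---|---|
| $x_1=1$ | $1,\ 0$ | $0,\ 0$ | $0,\ 0$ |
| $x_1=2$ | $\frac12,\ \frac14$ | $0,\ \frac12$ | $0,\ 1$ |

Like the example in [7], this one shows that the assumption of [4, Prop. 3] cannot be removed when the condition has three states. With two states, it can.

**Proposition 10** *If $|\Omega_t|=2$, then $r\perp\!\!\!\perp_m s\,|\,t$ if and only if $m^{\downarrow r\cup s\cup t}=m^{\downarrow r\cup t}\triangleright m^{\downarrow s\cup t}$.*

**Proof** The "only if" part is Proposition 3, with $r$, $s$, and $t$ treated as single variables. Conversely, the composition formula and (1) give $m^{\downarrow r\cup s\cup t}=\mu\otimes\nu$ for signed mass functions $\mu$ for $r\cup t$ and $\nu$ for $s\cup t$.

Let $\Omega_t=\{1,2\}$, and let $\mathsf a_y$ be the section of a set $\mathsf a$ at $y\in\Omega_t$. Let $\bar\mu$ be the restriction of $\mu$ to sets with both sections nonempty. For $A\neq\emptyset$, put $\mu_y(A)=\sum_{\mathsf a:\mathsf a_y=A}\mu(\mathsf a)$, and define $\bar\mu_y$ from $\bar\mu$ in the same way. The functions $\bar\mu,\mu_1,\mu_2$ determine $\mu$ and may be prescribed arbitrarily. Moreover, $\mu\ge0$ if and only if $\bar\mu\ge0$ and $\mu_y\ge\bar\mu_y$ for both $y$.

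Since $(\mathsf a\bowtie\mathsf b)_y=\mathsf a_y\times\mathsf b_y$, the corresponding three functions of $\mu\otimes\nu$ are given by the products
$$\bar\mu(\mathsf a)\bar\nu(\mathsf b),\qquad\mu_1(A)\nu_1(B),\qquad\mu_2(A)\nu_2(B).$$
These are non-negative. If one of them vanishes identically, replace both of its factors by zero. Otherwise, change the signs of both factors if necessary. All six factors are now non-negative, and $\mu\otimes\nu$ is unchanged. Its non-negativity gives
$$\mu_y(A)\,\nu_y(B)\ge\bar\mu_y(A)\,\bar\nu_y(B).\tag{6}$$

If $\bar\mu=\bar\nu=0$, we are done. Otherwise both are nonzero, and (6) shows that $\mu_y(A)>0$ whenever $\bar\mu_y(A)>0$. Let $\lambda_y>0$ be the maximum of $\bar\mu_y(A)/\mu_y(A)$ over these sets $A$. Then $\lambda_y\mu_y\ge\bar\mu_y$, and (6) at a maximizing $A$ gives $\nu_y/\lambda_y\ge\bar\nu_y$. Replacing $\mu_y,\nu_y$ by $\lambda_y\mu_y,\ \nu_y/\lambda_y$ makes both mass functions non-negative without changing $\mu\otimes\nu$. ■

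## 5. Undirected Graphical Models

A star model with binary leaves and a ternary center is specified by $O(n)$ masses. We now show that it need not have any small graphical representation. This remains true when the whole state space is a focal element, so that all commonalities are positive.

**Proposition 11** *Let $1\le d\le n$. There is a star model $m$, with binary $X_1,\dots,X_n$, ternary $Y$, and $m(\Omega_{NY})>0$, such that for every cover $\Gamma$ of $N$, BPA $m$ factorizes over $\Gamma Y$ if and only if some member of $\Gamma$ has at least $d$ elements.*

**Proof** We first ignore the requirement $m(\Omega_{NY})>0$. Let $\Theta=\{\alpha,\beta\}$, $p(1)=(1,\frac12)$, $p(2)=(\frac12,1)$, and $\kappa=1/(1+2^{-d})$. Define
$$q(x,A)=\chi(A)\,\kappa^{|A|}\prod_{j\in N}p(x_j)^A.$$
For $0\le i\le d$, convexity gives $\kappa(2^{i-d}+2^{-i})\le1$. By (4), the product of $\chi(A)\kappa^{|A|}$ with any $d$ of the other factors is a kernel. Thus $q$ is a kernel, and it splits over every cover with a member of size at least $d$.

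Conversely, let $q=\prod_{r\in\Gamma}q_r$, and let $\mathbf 1=(1,\dots,1)$. Since $q(\mathbf 1,\{\alpha,\beta\})=0$, there is an $r\in\Gamma$ whose random set $R$ at $\mathbf 1^{\downarrow r}$ never contains both $\alpha$ and $\beta$. Let $x$ equal 1 on $r$ and 2 elsewhere. As all factors are at most one,
$$1\ge\Pr(\alpha\in R)+\Pr(\beta\in R)\ge q(\mathbf 1,\{\alpha\})+q(x,\{\beta\})=\kappa(1+2^{-|r|}).$$
Hence $|r|\ge d$.

We now perturb $m_q$. Let $\mu_0$ be the signed mass function for $Y$ with commonality $\chi(B)\kappa^{|B\setminus\{o\}|}$ at $B$. Let $\nu_j$ be the BPA of the kernel $p(x_j)^A$, so that $m_q=\mu_0\otimes\nu_1\otimes\dots\otimes\nu_n$. Let $\omega_j$ give mass $\frac14$ to each set $\Omega_{X_j}\times B$ with $o\in B$. For $\delta>0$ and $r\subseteq N$, put
$$\mu_r^\delta=(\mu_0+\delta\iota_Y)\otimes\bigotimes_{j\in r}(\nu_j+\delta\omega_j).$$

If $|r|\ge d$, then $\mu_r^\delta\ge0$. To see this, expand the product. Terms without $\mu_0$ are non-negative. So is $\mu_0\otimes\bigotimes_{j\in r}\nu_j$, as shown above. Every other term contains some $\mu_0\otimes\omega_j$, which is non-negative by (4) with $p=(\kappa/2,\kappa/2)$.

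Let $m^\delta$ be $\mu^\delta_N$ normalized. It has all the required factorizations, and it is a star model by Proposition 3. By (1), $\mu_N^\delta(\Omega_{NY})=\delta(\delta/4)^n>0$.

As $\delta\to0$, kernel (3) of $m^\delta$ converges to $q$. The kernels that split over a given cover form a compact set, and there are finitely many covers. So, for small $\delta$, this kernel splits only over covers over which $q$ splits. Proposition 5 finishes the proof. ■

Directed and undirected graphical models are both Dempster combinations of BPAs, so the following bounds apply to both.

**Corollary 12** *Consider $n$ binary leaves and a ternary center.*

1. *There is a star model whose every factorization has a factor involving all $n$ leaves.*
2. *There is a star model that is globally Markov on the star, but whose every factorization has a factor involving at least $\lceil n/2\rceil$ leaves.*
3. *Every BPA that is globally Markov on the star has a factorization with at most $\lceil n/2\rceil$ leaves in each factor.*

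**Proof** For the first two assertions, take $d=n$ and $d=\lceil n/2\rceil$, and extend each factor vacuously to $Y$. In the second case, one side of every partition $\{r,N\setminus r\}$ has at least $d$ elements, so $r\perp\!\!\!\perp N\setminus r\,|\,Y$. All separations in the star follow from these statements by the three rules. For the last assertion, apply Definition 1 to a balanced partition. ■

Every configuration of the leaves is plausible in these examples. Listing the focal elements of the large factor therefore takes at least $2^n$ and $2^{\lceil n/2\rceil}$ states, respectively.

**Example 2** *Take $n=4$ and $d=3$. Then $\{X_3,X_4\}\perp\!\!\!\perp X_2\,|\,Y$, by decomposition from the cover $\{\{1,3,4\},\{2\}\}$. Also $\{X_3,X_4\}\perp\!\!\!\perp X_1\,|\,\{X_2,Y\}$. However, $\{X_3,X_4\}\perp\!\!\!\perp\{X_1,X_2\}\,|\,Y$ is false. Thus contraction fails even when all commonalities are positive.*

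With larger state spaces, the analog of Corollary 9 holds for graphs.

**Proposition 13** *Let $\mathcal G$ be a nonempty family of connected graphs on $N$ that is closed under adding edges. There is a BPA for $n$ variables that is represented by exactly the graphs in $\mathcal G$.*

**Proof** For each non-complete graph $G$, we construct a kernel that splits over the cliques of a graph $G'$ if and only if $G'$ has an edge outside $G$. Let $m$ be the direct sum of these kernels over all $G\notin\mathcal G$, with the states of the $X_j$ padded by unused bits so that the state spaces agree. A graph belongs to $\mathcal G$ exactly when it is a subgraph of no $G\notin\mathcal G$. By Propositions 6 and 7, $\tilde m$ is then the required BPA.

Let $c_1,\dots,c_k$ be the cliques of $G$, and choose $\ell\ge1$ with $2k^2\ell<2^\ell$. Put $P=\{1,\dots,k\}\times\{1,\dots,\ell\}$ and $\Theta=P\times\{0,1\}$. For a matrix $w\in\{0,1\}^P$, let $T_w\subseteq\Theta$ be its graph, and let $w_{-i}$ be $w$ without row $i$. Consider the functions of the form
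$$w\mapsto\big|E_1(w_{-1})\cap\dots\cap E_k(w_{-k})\big|\bmod 2,\tag{7}$$
where the maps $E_i$ take values in $2^\Theta$. There are at most $2^{2k^2\ell\,2^{(k-1)\ell}}<2^{2^{k\ell}}$ of them. Choose $f:\{0,1\}^P\to\{0,1\}$ that is not of this form.

Let $U_w$ be uniformly distributed over the subsets of $T_w$ whose size has parity $f(w)$. For $A\subsetneq T_w$, we have $\Pr(A\subseteq U_w)=2^{-|A|}$. We may therefore define $q_0(A)=\Pr(A\subseteq U_w)$ using any $w$ with $A\subseteq T_w$. Put $q_0(A)=0$ if there is no such $w$.

Let each $X_j$ range over $\{0,1\}^P$, and define
$$D_j(x_j)=\{(i,l,b)\in\Theta: j\in c_i\text{ or }b=x_j(i,l)\},$$
$$q(x,A)=q_0(A)\prod_{j\in N}\mathbb 1[A\subseteq D_j(x_j)].$$
If $j$ and $j'$ are distinct and not adjacent in $G$, no clique contains both. So $D=D_j(x_j)\cap D_{j'}(x_{j'})$ lies in some $T_w$, and $q_0(A)\mathbb 1[A\subseteq D]$ is the inclusion function of $D\cap U_w$. Thus $q$ is a kernel, and it splits over the cliques of every graph with an edge outside $G$.

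Suppose $q$ splits over the cliques of a subgraph of $G$, and hence over $c_1,\dots,c_k$. Given $w$, define $x$ by letting row $i$ of $x_j$ be zero if $j\in c_i$, and row $i$ of $w$ otherwise. No clique is all of $N$, so $\bigcap_jD_j(x_j)=T_w$, and $C(x)$ is distributed as $U_w$.

The configuration $x^{\downarrow c_i}$ depends only on $w_{-i}$. Choose a value $E_i(w_{-i})$ that the random set of the $i$-th factor takes there with positive probability. Then $\bigcap_iE_i(w_{-i})$ is a possible value of $U_w$, so its size has parity $f(w)$. This puts $f$ in the form (7), a contradiction. ■

## 6. Models with a Hidden Variable

One may try to restore a factorization by letting the two factors share a hidden variable, and by accepting some error. We measure agreement between BPAs by their *overlap* $\sum_{\mathsf c}\min\{m(\mathsf c),m'(\mathsf c)\}$. This is one minus the total variation distance between the mass functions.

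**Proposition 14** *For every $\ell\ge1$, there is a BPA $m=m^{\downarrow\{X,Y\}}\triangleright m^{\downarrow\{Z,Y\}}$, with $|\Omega_Y|=9\ell+1$, that has the following property. Let $H$ have $h$ states, and let BPAs $m_1$ for $\{X,Y,H\}$ and $m_2$ for $\{Z,Y,H\}$ not be in total conflict. Then the overlap of $m$ and $m'=(m_1\oplus m_2)^{\downarrow\{X,Y,Z\}}$ is at most*
$$7\,(\ell h^4)^{1/3}e^{-\ell/54}.$$

**Proof** *Construction.* We start with the Gilbert-Varshamov argument. Let $L$ be a maximal subspace of $\mathbb F_3^\ell$ in which every nonzero vector has more than $\ell/2$ nonzero coordinates. By maximality, the Hamming balls of radius $\ell/2$ centered in $L$ cover $\mathbb F_3^\ell$. By Hoeffding's inequality, each ball contains at most a fraction $e^{-\ell/18}$ of the space. Thus $M=|L|\ge e^{\ell/18}$.

The subspace $L^\perp$ has $M$ cosets. For a uniformly random vector of a coset, any set of at most $\ell/2$ coordinates is jointly uniform. Otherwise, $L$ would contain a nonzero vector supported on those coordinates.

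Let $\Omega_X=L$, and let $\Omega_Z$ consist of all maps from $L$ to the cosets of $L^\perp$. Put $\Theta=\{1,\dots,\ell\}\times\mathbb F_3\times\mathbb F_3$ and
$$C(x,z)=\{(i,x_i,w_i):1\le i\le\ell\},\qquad w\text{ uniform in }z(x).$$
Let $q$ be the corresponding kernel, and let $m=m_q$.

The value $q(x,z,A)$ is zero unless $A$ lies in $D(x)=\{(i,x_i,b):1\le i\le\ell,\ b\in\mathbb F_3\}$. For fixed $z$ and $A$, it is the same for all $x$ with $A\subseteq D(x)$. If $A$ involves at most $\ell/2$ indices $i$, this follows from uniformity. Otherwise, there is at most one such $x$. So $q$ is a product kernel, and Proposition 6 gives the composition formula.

*Removing the normalization.* Draw $\mathsf a$ from $m_1$ and $\mathsf b$ from $m_2$ independently, and put $K=\Pr(\mathsf a\bowtie\mathsf b\ne\emptyset)$. For $\eta\in\Omega_H$, let $E_{\eta,x}$ be the event that $x$ is the unique state with $(x,o,\eta)\in\mathsf a$, and let $E_\eta=\bigcup_xE_{\eta,x}$. Define $F_{\eta,z}$ and $F_\eta$ from $\mathsf b$ in the same way. Then $\Pr(E_\eta)\Pr(F_\eta)\le K$. We disregard those $\eta$ for which this product is zero.

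Say that sets $R,S\subseteq\Theta\times\Omega_H$ *match* $(x,z)$ if the projection of $R\cap S$ to $\Theta$ is a possible value of $C(x,z)$. Suppose $\mathsf a\bowtie\mathsf b$ projects to a focal element of $m$ lying over $(x,z)$. That element contains $o$, so $E_{\eta,x}$ and $F_{\eta,z}$ occur for some $\eta$. Moreover, the sections $\mathsf a_x$ and $\mathsf b_z$, restricted to $\Theta\times\Omega_H$, match $(x,z)$. The total $m'$-mass of these focal elements is therefore at most
$$\sum_\eta f_\eta(x)\,g_\eta(z)\,\pi_\eta(x,z).$$
Here $f_\eta(x)=\Pr(E_{\eta,x}\,|\,E_\eta)$ and $g_\eta(z)=\Pr(F_{\eta,z}\,|\,F_\eta)$. The number $\pi_\eta(x,z)$ is the probability of a match given $E_{\eta,x}$ and $F_{\eta,z}$, taken as zero if either event is null. Hence the overlap is at most
$$\sum_\eta\sum_{x,z}\min\Big\{\frac1{|\Omega_X||\Omega_Z|},\ f_\eta(x)g_\eta(z)\pi_\eta(x,z)\Big\}.\tag{8}$$

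*Matches are rare.* Fix arbitrary sets $R_x$, $x\in L$, and choose $z$ uniformly. For $S\subseteq\Theta\times\Omega_H$, let $W_S$ count the states $x$ for which $R_x,S$ match $(x,z)$. For each $x$, this event depends only on $z(x)$ and occurs for at most one coset. So $W_S$ is a sum of $M$ independent indicators, each with probability at most $1/M$, and $\mathbb E\,2^{W_S}\le e$. There are $2^{9\ell h}$ sets $S$, so Jensen's inequality gives
$$\mathbb E\max_SW_S\le\log_2\big(e\,2^{9\ell h}\big)\le11\ell h.$$
Now draw each $R_x$ from the distribution of $\mathsf a_x$ given $E_{\eta,x}$, taking $R_x=\emptyset$ if that event is null. It follows that the average of $\pi_\eta$ over all $(x,z)$ is at most $\varepsilon=11\ell h/M$.

*Conclusion.* Put $\rho=\varepsilon^{-1/3}$. At most a fraction $1/\rho$ of the states $x$ have $f_\eta(x)>\rho/|\Omega_X|$, and likewise for $z$ and $g_\eta$. For pairs involving such a state, use the first argument of the minimum in (8). For the other pairs, use the second. Each $\eta$ then contributes at most $2/\rho+\rho^2\varepsilon=3\varepsilon^{1/3}$. The overlap is thus at most $3h(11\ell h/M)^{1/3}$, which gives the stated bound. ■

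In particular, the total variation distance tends to one as $\ell\to\infty$ whenever $h\le e^{\ell/100}$. The exponential order is correct for this example: taking $H$ to be a copy of $X$ gives an exact factorization with at most $3^\ell$ states.

## 7. Summary, Conclusions, and Open Problems

When signed conditionals are admitted, factorization over a star still implies the composition formula (Proposition 3). The equivalence in [4, Prop. 3] extends to conditions with two states (Proposition 10), and no further. In general, a star model can have any closed independence structure given its center (Proposition 8). Even the global Markov property guarantees only a factorization into two halves (Corollary 12).

Corollary 9 and Proposition 13 do not depend on how composition is extended. They show that the semigraphoid calculus, which is valid for the definition in [10], cannot be carried over to Definition 1. Two or more statements with nonempty conditioning sets never imply anything that one of them does not imply alone.

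We mention three questions that we have not settled:

- Corollary 9 excludes unconditional premises. Is the implication problem decidable when they are allowed?
- The center in Proposition 8 may have exponentially many states in $n$. Which closed families can be realized with a ternary center?
- The variable $Z$ in Proposition 14 has doubly exponentially many states in $\ell$. Can a similar bound be obtained with all state spaces singly exponential?
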